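# Self-Conditioning Block BFGS: The Price of Unlimited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gower, Goldfarb and Richtárik proved that stochastic block BFGS with memory $M$ converges linearly, with a complexity bound $\kappa^{O(M)}$, where $\kappa$ is the condition number. We determine what replaces this bound when their self-conditioning sketch is run with unlimited memory and a constant stepsize. Let $d$ be the dimension and $q\le d/2$ the block size, and suppose that $\kappa$ is at least a fixed power of $d$. For linear convergence in expectation, the worst-case complexity is $\kappa^{\Theta(d)}$ for every such $q$. For halving the error with probability $0.9$, using the last-iterate option and parameters chosen from the problem class, it is $\kappa^{\Theta(\min\{d,\,(d/q)\log\kappa\})}$. At any given step the metric is typically at most $\kappa^{O(\sqrt{d/q}\,\log d)}$, and this exponent is optimal up to the logarithm.

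## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d} f(x)\overset{\text{def}}{=}\frac1n\sum_{i=1}^n f_i(x),$$

where the $f_i$ are smooth and strongly convex. The stochastic block BFGS method [1] takes steps $-\eta H_tg_t$. Here $g_t$ is the SVRG gradient estimate [2], and the metric $H_t$ is updated from the action of a subsampled Hessian on $q$ directions.

The analysis in [1] rests on a bound of order $(1+\sqrt\kappa)^{2M}$ on $\|H_t\|$. This bound ignores how the directions are chosen, and it gives nothing as $M\to\infty$. We ask how far it can be improved for the *self-conditioning* sketch of [1], called **fact** there, whose directions are $q$ random columns of a factor of the current metric.

### 1.1 Contributions

In this summary $q\le d/2$, $\kappa$ is at least a fixed power of $d$, and the constant stepsize depends only on the problem class. The theorems give weaker conditions on $\kappa$.

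**(a) A square-root law for the metric.** With unlimited memory and no safeguard, the metric is bounded uniformly in time. At any given step it is at most $\kappa^{O(\sqrt{d/q}\log d)}$ with high probability. It can reach $\kappa^{\Omega(\sqrt{d/q})}$ with constant probability (Theorem 1).

**(b) Complexity in expectation.** The method converges linearly, with $\kappa^{O(d)}$ steps per halving of the expected error. On one fixed sum of three quadratics, every stepsize either diverges in expectation or needs $\kappa^{\Omega(d)}$ steps, from a suitable starting point (Theorem 2).

**(c) Complexity in probability.** With the last-iterate option, halving the error with probability $0.9$ takes

$$\kappa^{\Theta\left(\min\left\{d,\ \frac dq\log\kappa\right\}\right)} \tag{1}$$

steps in the worst case (Theorem 3). The lower bound holds with exact gradients and Hessians. Blocks therefore improve the order of the exponent only when $q$ exceeds $\log\kappa$. Even $q=d/2$ leaves a complexity of $\kappa^{\Theta(\min\{d,\log\kappa\})}$.

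### 1.2 Background and Related Work

Moritz, Nishihara and Jordan [3] proved linear convergence of L-BFGS combined with SVRG. Their spectral bounds were improved in [1] and by Zhao, Haskell and Tan [4]. All of these are upper bounds, exponential in $M$.

The factored update comes from Gratton, Sartenaer and Tshimanga [5]. Sketching with the factor was introduced by Gower and Richtárik [6] for inverting a fixed matrix. Fast rates for randomized full-memory BFGS were proved in [7, 8, 9], the last two including directions scaled by a factor of the metric. Those results are local and use exact Hessians that vary slowly. We allow the Hessian to change arbitrarily between steps, and we know of no earlier bounds for the full-memory self-conditioning method in this setting.

Several of our tools are borrowed. Lemma 4 is the argument of [1, 3]. Bidiagonal matrices with exponentially large inverses are classical, as are logarithmic cutoff functions. Prescribing a run and then interpolating a function is the approach of known BFGS counterexamples, such as [10]. The deletion argument for Theorem 1 is similar in spirit to Karger's sampling theorem for matroids [11], with a spectral potential in place of rank.

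## 2 The Self-Conditioning Method

**Assumption 1.** The $f_i$ are twice differentiable, and $\lambda I\preceq\nabla^2f_i(x)\preceq\Lambda I$ for all $i$ and $x$, where $0<\lambda\le1\le\Lambda$.

This is the assumption of [1], with $[\lambda,\Lambda]$ widened if necessary to contain $1$, the scale of the initial metric. Throughout, $d\ge4$, $1\le q\le d/2$, and

$$\kappa=\Lambda/\lambda,\qquad p=q/d,\qquad \beta=5d^2\kappa,\qquad \delta_f(x)=f(x)-\min f.$$

We write $f_S$ for the average of the $f_i$ over $i\in S$. We write $W_J$ for a principal submatrix and $v_J$ for a subvector, padded with zeros when needed. Steps are numbered $t=1,2,\dots$ across all outer iterations.

> **Algorithm 1** (the method of [1] with the fact sketch and full memory)
>
> **inputs:** $w_0$, stepsize $\eta$, block size $q$, inner loop length $m$.
> **initiate:** $L_0=H_0=I$.
>
> For $k=0,1,\dots$, set $x=w_k$ and perform $m$ steps. Step $t$ is:
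>
> 1. Sample $S_t,T_t\subseteq[n]$ of fixed sizes and a set $C_t$ of $q$ column indices, uniformly and independently.
> 2. Set $g_t=\nabla f_{S_t}(x)-\nabla f_{S_t}(w_k)+\nabla f(w_k)$ and $A_t=\nabla^2f_{T_t}(x)$.
> 3. Set $D_t=(L_{t-1})_{:C_t}$, $Y_t=A_tD_t$, $\Delta_t=(D_t^TY_t)^{-1}$ and $V_t=I-D_t\Delta_tY_t^T$.
> 4. Set $L_t=V_tL_{t-1}+D_t\Delta_t^{1/2}I_{C_t:}$ and $H_t=L_tL_t^T$.
> 5. Set $x_t=x-\eta H_tg_t$, and then $x=x_t$.
>
> **Option I:** $w_{k+1}$ is the last of these $m$ iterates.
> **Option II:** $w_{k+1}$ is one of them, chosen uniformly.

Since $V_tD_t=0$, this is the block BFGS update

$$H_t=V_tH_{t-1}V_t^T+D_t\Delta_tD_t^T. \tag{2}$$

### 2.1 The Dual Factor

Let $K_t=L_t^{-T}$ and $W_t=K_t^TK_t/\lambda$, so that $\lambda\|H_t\|=\|W_t^{-1}\|$. Call a positive definite matrix of order at most $d$ *admissible* if its diagonal entries are at most $\kappa$ and all its principal minors are at least $1$. Principal submatrices inherit this property.

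**Lemma 1.** *The matrix $K_t$ exists and is obtained from $K_{t-1}$ by overwriting the columns $C_t$ with $Y_t\Delta_t^{1/2}$. Every $W_t$ is admissible, and for $t\ge1$,*

$$(W_t)_{C_t}\preceq\kappa I,\qquad v^TW_tv\ge\|v_{C_t}\|^2\quad\text{for all }v. \tag{3}$$

*Proof.* Drop the index $t$. Let $Z=Y\Delta^{1/2}$, and let $R$ consist of the retained columns of $K_{t-1}$. The columns $C$ of $L_t$ form $D\Delta^{1/2}$, and the others are those of $VL_{t-1}$. The first claim follows from

$$R^TD=0,\qquad R^TV=R^T,\qquad Z^TD\Delta^{1/2}=I,\qquad Z^TV=0.$$

Next, $ZZ^T=AD(D^TAD)^{-1}D^TA\preceq A\preceq\Lambda I$. If $\Pi$ is the orthogonal projector onto the range of $D$, then $\Pi R=0$ and

$$Z^T\Pi Z=\Delta^{-1/2}(D^TD)^{-1}\Delta^{-1/2}\succeq\lambda I.$$

This proves (3).

Finally, $W_0=I/\lambda$ is admissible. For any $J$ we have $(W_t)_{J\setminus C}=(W_{t-1})_{J\setminus C}$. By (3), the Schur complement of this block in $(W_t)_J$ is at least $I$. Admissibility follows by induction. ∎

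Three further properties follow directly from Lemma 1 and (2).

- **(P1)** For orthogonal $Q$, the update commutes with $(L,A)\mapsto(QL,QAQ^T)$.
- **(P2)** If $L_{t-1}$ and $A_t$ are block diagonal for a common partition of the coordinates, the blocks are updated separately. A block in which both are the identity does not change.
- **(P3)** If $A_t=I$, the new columns of $K_t$ are orthonormal and orthogonal to all other columns. Moreover, $\|H_t\|\le\max\{1,\|H_{t-1}\|\}$.

### 2.2 Chains

Our lower bounds use $\lambda=1/4$ and $\Lambda=\kappa/4$, with coordinates numbered from $0$. Fix $b>0$. For a set $F$ and an index $j\notin F$, define

$$E(j,F)=b\,(e_j\mathbf 1_F^T+\mathbf 1_Fe_j^T)+2b^2|F|\,e_je_j^T.$$

Since $|2bx_j\mathbf 1_F^Tx|\le2b^2|F|x_j^2+\frac12\|x_F\|^2$, we have

$$\tfrac12I\preceq I+E(j,F)\preceq\tfrac\kappa8I\qquad\text{if } b^2|F|\le\kappa/40\text{ and }\kappa\ge60. \tag{4}$$

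Now let $b\ge2$ and $E_i=E(i-1,\{i\})$. On the coordinates $U=\{0,\dots,\ell\}$, define

$$K^{(i)}=I+b\sum_{j=1}^ie_{j-1}e_j^T,\qquad H^{(i)}=\big(K^{(i)}K^{(i)T}\big)^{-1}\qquad(0\le i\le\ell).$$

Column $i$ of $K^{-T}$ equals $e_i$ for both $K=K^{(i-1)}$ and $K=K^{(i)}$. So if $U$ is a block as in (P2) and $C_t\cap U=\{i\}$, Lemma 1 gives the transitions

$$K^{(i-1)}\to K^{(i)}\ \text{ if }A_te_i=e_i+be_{i-1},\qquad K^{(i)}\to K^{(i-1)}\ \text{ if }A_t=I. \tag{5}$$

The leading block of $(K^{(i)})^{-T}$ has entries $(-b)^{j-k}$ for $0\le k\le j\le i$. Bounding its norm by its Frobenius norm gives

$$b^{2i}\le e_i^TH^{(i)}e_i\le\|H^{(i)}\|\le2b^{2i}. \tag{6}$$

All eigenvalues of $H^{(i)}$ except the largest lie in $(0,1]$, because the leading block of $K^{(i)}$ has $i$ singular values that are at least $b-1$.

We also record two probabilities. Let $J$ be a fixed set with $|J|\le d/4$, and let $j\in J$. Since $1-q/(d-k)\ge1-4p/3\ge e^{-3p}$ for $k\le d/4$,

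$$\mathbf P(C_t\cap J=\emptyset)\ge e^{-3p|J|},\qquad \mathbf P(C_t\cap J=\{j\})\ge p\,e^{-3p(|J|-1)}. \tag{7}$$

## 3 Size of the Metric

This section uses two lemmas, proved in Sections 6 and 7. For admissible $W$ and $a\ge0$, define

$$\Phi_a(W)=\sum_i\big(\log_\beta\lambda_i(W^{-1})-a\big)_+,$$

where $\lambda_i(\cdot)$ are the eigenvalues. The first lemma says that when this potential is large, many different deletions reduce it.

**Lemma 2.** *Let $W$ be admissible and $a\ge0$.*

1. *$\Phi_0(W)$ is at most the order of $W$.*
2. *At least $\Phi_{a+1}(W)$ indices $j$ satisfy $(W^{-1})_{jj}>\beta^a$.*
3. *Deleting row and column $j$ decreases $\Phi_a$ by at least $(\log_\beta(W^{-1})_{jj}-a)_+$.*

The second lemma lets us choose Hessians adaptively. A *strategy* assigns to each history $(C_1,\dots,C_{t-1})$ a symmetric matrix $A_t$ with spectrum in $[1/2,\kappa/8]$. It does not see $C_t$. Given $\mu\in[1/2,\kappa/8]$, its *ideal run* updates $L_t$ with these matrices and sets

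$$x_0=w_0,\qquad x_t=(I-\eta\mu H_t)x_{t-1}.$$

**Lemma 3.** *Fix a strategy, $\mu$, $\eta>0$, $w_0$, a horizon $t_{\max}$ and $\varepsilon>0$. There is $f\in C^\infty(\mathbb R^d)$ with*

$$\tfrac14I\preceq\nabla^2f\preceq\tfrac\kappa4I,\qquad \sup_x\big|f(x)-\tfrac\mu2\|x\|^2\big|\le\varepsilon,$$

*that has the following property. If all $f_i=f$ and Option I is used, then for every outcome and all $t\le t_{\max}$, the $x_t$ and $H_t$ of Algorithm 1 are within $\varepsilon$ of those of the ideal run.*

**Theorem 1.** *Under Assumption 1, Algorithm 1 with any parameters satisfies (i) and (ii) at every step $t$.*

*(i) For every outcome,*
$$\frac1{d\Lambda}I\preceq H_t\preceq\frac{e\kappa^{d-1}}\lambda I.$$

*(ii) For every $u\ge0$,*
$$\mathbf P\Big(\log_\beta(\lambda\|H_t\|)>\sqrt{d/q}\,\big(17\lceil\log_2d\rceil+9\sqrt u\big)\Big)\le e^{-u}.$$

*(iii) Conversely, let $\lambda=1/4$, $\kappa\ge60$, $\eta>0$ and $1\le\ell\le d/4$. There is a problem satisfying Assumption 1 on which, with Option I,*
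$$\mathbf P\Big(\|H_\ell\|>\big(\tfrac{\kappa}{40d}\big)^\ell\Big)\ge e^{-3q\ell^2/d}.$$

Taking $u=3q\ell^2/d$ shows that, for $\kappa\ge(40d)^2$, the term $\sqrt{ud/q}$ in (ii) is sharp up to a constant factor.

*Proof.* **(i)** We have $\mathbf{Tr}(H_t^{-1})=\lambda\mathbf{Tr}(W_t)\le d\Lambda$. The product of the $d-1$ largest eigenvalues of $W_t$ is at most $(d\kappa/(d-1))^{d-1}\le e\kappa^{d-1}$. Since $\det W_t\ge1$, the upper bound follows.

**(ii)** We bound the effect of recently overwritten columns deterministically, and treat the older columns as a random subset.

Let $\omega_t(J)=\max\{1,\|((W_t)_J)^{-1}\|\}$, with $\omega_t(\emptyset)=1$. Suppose $v$ is supported on $J$ and $v^TW_tv=1$. By (3), $\|v_{C_t}\|\le1$, and the $W_t$-norm of $v_{J\setminus C_t}$ is at most $1+\sqrt\kappa$. This norm equals its $W_{t-1}$-norm. Hence

$$\omega_t(J)\le5\kappa\,\omega_{t-1}(J\setminus C_t).$$

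For $\tau\le t$, let $J$ be the set of indices outside $C_{t-\tau+1}\cup\dots\cup C_t$. Iterating gives

$$\lambda\|H_t\|\le\beta^\tau\,\omega_{t-\tau}(J). \tag{8}$$

Put $h=\sqrt{d/q}$, $r=\lceil\log_2d\rceil$, $z=u+r$ and $\tau=\lceil h(5r+8\sqrt z)\rceil$. If $t<\tau$, then $\lambda\|H_t\|\le\beta^t$, which already implies the claim.

Otherwise, condition on $W_{t-\tau}$, which is independent of the last $\tau$ sets. Reveal the $q\tau$ elements of these sets one at a time, each set in random order, and delete each revealed index from $W_{t-\tau}$. In each draw, every surviving index has conditional probability at least $1/d$. By Lemma 2(3), no $\Phi_a$ ever increases.

Let $X_i=d2^{-i}$ and $a_i=i(h+1)$. Let $k\le r$ be the least nonnegative integer with $X_k\le h\sqrt z$. Initially $\Phi_{a_0}\le X_0$. For $i<k$, stage $i$ begins with $\Phi_{a_i}\le X_i$ and ends as soon as $\Phi_{a_{i+1}}\le X_{i+1}$.

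During stage $i$, Lemma 2(2) supplies more than $X_i/2$ indices whose diagonal entry in the current inverse exceeds $\beta^{a_i+h}$. Call a draw of such an index a *hit*. Each hit lowers $\Phi_{a_i}$ by at least $h$, so the stage contains at most $X_i/h$ hits. Each draw is a hit with conditional probability at least $X_i/(2d)$. It therefore multiplies $e^{-\#\text{hits}}$ by at most $1-X_i/(4d)$ in conditional expectation. Consequently

$$\mathbf P(\text{stage $i$ needs more than $N$ draws})\le\exp\Big(\frac{X_i}h-\frac{NX_i}{4d}\Big).$$

For $N_i=\lceil4d/h+4dz/X_i\rceil$ this is at most $e^{-z}$. Since $d/h=qh$ and $\sum_{i<k}1/X_i\le2/(h\sqrt z)$,

$$\sum_{i<k}N_i\le qh(5r+8\sqrt z)\le q\tau.$$

So all stages finish, except with probability at most $re^{-z}\le e^{-u}$. When they do,

$$\log_\beta\omega_{t-\tau}(J)\le a_k+X_k\le h(2r+\sqrt z).$$

By (8), $\log_\beta(\lambda\|H_t\|)\le h(8r+9\sqrt z)\le h(17r+9\sqrt u)$.

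**(iii)** Let $b^2=\kappa/(40d)$ and $j_0=0$. At step $t$, let $F_t$ be the complement of $\{j_0,\dots,j_{t-1}\}$ and play $A_t=I+E(j_{t-1},F_t)$, which (4) permits. If $C_t\subseteq F_t$, set $j_t=\min C_t$. Otherwise play $I$ from then on.

As long as $C_t\subseteq F_t$, induction shows that column $j$ of $L_{t-1}$ is $e_j$ for every $j\in F_t$. Indeed, $D_t=I_{:C_t}$ and $\Delta_t=I$, and $V_t$ overwrites the entries $C_t$ of a vector with $-b$ times its entry $j_{t-1}$. After $\ell$ such steps, column $0$ of $L_\ell$ has entry $1$ in position $0$ and entry $(-b)^\ell$ in position $j_\ell$. Thus $\|H_\ell\|\ge1+b^{2\ell}$.

By (7), this happens with probability at least $\prod_{t=1}^\ell e^{-3pt}\ge e^{-3p\ell^2}$. Apply Lemma 3 with $\mu=1$ and $\varepsilon=1/2$. ∎

## 4 Convergence

**Lemma 4.** *Let Assumption 1 hold. Suppose that line 5 of Algorithm 1 uses matrices between $\gamma I$ and $\Gamma I$ that are independent of $S_t$ given the past. If*

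$$\eta=\frac{\gamma\lambda}{10\Gamma^2\Lambda^2},\qquad m=\big\lceil40(\kappa\Gamma/\gamma)^2\big\rceil,$$

*then $\mathbf E[\delta_f(w_k)]\le2^{-k}\delta_f(w_0)$ under either option.*

*Proof.* The SVRG variance bound [2], applied to the convex $\Lambda$-smooth functions $f_S$, states that $\mathbf E\|g_t\|^2\le4\Lambda(\delta_f(x)+\delta_f(w_k))$ given the past. Let $\alpha=\eta\gamma\lambda$. Smoothness and $\|\nabla f\|^2\ge2\lambda\delta_f$ give

$$\mathbf E[\delta_f(x_t)\mid\text{past}]\le(1-2\alpha)\delta_f(x)+\tfrac\alpha5\big(\delta_f(x)+\delta_f(w_k)\big)\le(1-\alpha)\delta_f(x)+\tfrac\alpha5\delta_f(w_k).$$

The $i$th inner iterate therefore has expected error at most $((1-\alpha)^i+\frac15)\delta_f(w_k)$. Since $\alpha m\ge4$, the contraction factor is at most $e^{-4}+\frac15$ for Option I and $\frac14+\frac15$ for Option II. ∎

### 4.1 Convergence in Expectation

**Theorem 2.** *(i) There are $\eta$ and $m\le300d^2\kappa^{2d+2}$, depending only on $d,\lambda,\Lambda$, such that under Assumption 1 and either option,*
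$$\mathbf E[\delta_f(w_k)]\le2^{-k}\delta_f(w_0)\qquad\text{for all }k.$$

*(ii) Let $\lambda=1/4$, $\kappa\ge320$ and $|T_t|=1$. There is a sum of three quadratics satisfying Assumption 1 for which the following hold, for every $m$, every gradient batch size and either option.*

- *For each $\eta\ge(160/\kappa)^{d-q-1}$, there is $w_0$ with $\mathbf E[\delta_f(w_k)]\to\infty$.*
- *There is a nonoptimal $w_0$ with $\mathbf E[\delta_f(w_k)]\ge(1-km\kappa\eta)\,\delta_f(w_0)$ for all $\eta$ and $k$.*

Thus a stepsize that converges in expectation from every starting point needs at least $\frac1{2\kappa}(\kappa/160)^{d-q-1}$ steps to halve the expected error.

*Proof.* Part (i) follows from Theorem 1(i) and Lemma 4.

For (ii), let $\ell=d-q-1$, $b^2=\kappa/40$ and $\mu=(\kappa+1)/12$. Define $f_i(x)=\frac12x^TQ_ix$, where

$$Q_1=I+\sum_{\substack{1\le i\le\ell\\ i\text{ odd}}}E_i,\qquad Q_2=I+\sum_{\substack{1\le i\le\ell\\ i\text{ even}}}E_i,\qquad Q_3=3\mu I-Q_1-Q_2.$$

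The terms in each sum have disjoint supports. By (4), the spectra of $Q_1$ and $Q_2$ lie in $[1/2,\kappa/8]$, so that of $Q_3$ lies in $[1/4,\kappa/4]$. Also $f(x)=\frac\mu2\|x\|^2$. Put $\zeta=\eta\mu$.

Condition on all randomness except the $S_t$. This fixes every $H_t$, and each step multiplies the conditional mean of $x$ by $I-\zeta H_t$. By Jensen's inequality it suffices to bound this mean from below.

Coordinate $d-1$ is decoupled, and its entry of $H_t$ lies in $(0,1]$. For $w_0=e_{d-1}$ and $\zeta<1$, we get $\mathbf E[\delta_f(w_k)]\ge(1-\zeta)^{2km}\delta_f(w_0)$. This implies the second claim, which is trivial for $\zeta\ge1$.

For the first claim, we build a chain and then restrict to the event that it is never sampled again. Under Option II we also require that the last iterate is always selected. This costs a factor $m^{-1/m}\ge2/3$ in probability per step. By (6) and Jensen's inequality for the spectral measure,

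$$\|(I-\zeta H^{(i)})^Ne_i\|^2\ge(\zeta b^{2i}-1)^{2N}\qquad\text{whenever }\zeta b^{2i}\ge1. \tag{9}$$

*Case $\zeta<1$.* Take $w_0=e_\ell$. With positive probability, the first $\ell$ steps use $Q_1,Q_2,Q_1,\dots$ and satisfy $C_t\cap U=\{t\}$. By (5), they produce $H^{(1)},\dots,H^{(\ell)}$ on $U$. The mean after $\ell-1$ steps is $(1-\zeta)^{\ell-1}e_\ell\ne0$.

Each later step avoids $U$ with probability $1/\binom dq\ge2^{-d}\ge16^{-\ell}$. Also $\zeta b^{2\ell}-1\ge\mu4^\ell-1\ge2\cdot4^\ell$. By (9), the contribution of this event to the expected error grows geometrically, with ratio at least $\frac23\cdot16^{-\ell}\cdot4\cdot16^\ell>1$ per step.

*Case $\zeta\ge1$.* Take $w_0=e_1$. Require that every step uses $Q_1$, that $C_1\cap\{0,1\}=\{1\}$, and that later sets avoid $\{0,1\}$. Each later step complies with probability at least $\frac13\cdot\frac16$. Since $b^2\ge8$, inequality (9) with $i=1$ gives a ratio of at least $\frac23\cdot\frac1{18}\cdot49>1$. ∎

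### 4.2 Convergence in Probability

The divergence above comes from events whose probability tends to zero. If a small failure probability is allowed, the block size begins to matter. Let

$$\sigma=\min\{d,\ (d/q)\log\kappa\}.$$

**Theorem 3.** *(i) For $0<\varepsilon\le1/2$ there are $\eta,m,k$, depending only on $d,q,\lambda,\Lambda,\varepsilon$, with*
$$km\le\beta^{O(\min\{d,\,(d/q)\log\beta\})}\log^2(1/\varepsilon),$$
*such that under Assumption 1 and either option, $\mathbf P\big(\delta_f(w_k)\le\varepsilon\,\delta_f(w_0)\big)\ge0.9$.*

*(ii) There are absolute constants $c_0,c_1>0$ with the following property. Let $\lambda=1/4$ and $\kappa\ge c_1(d/q)^{14}$. For every $\eta\ge\kappa^{-c_0\sigma}$ and every horizon $t_{\max}$, there are a starting point $w_0$ and a problem satisfying Assumption 1, with all $f_i=f\in C^\infty$, such that under Option I and for every $m$,*
$$\mathbf P\big(\delta_f(x_t)>\tfrac12\delta_f(w_0)\ \text{ for all }t\le t_{\max}\big)\ge0.99.$$

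Smaller stepsizes are slow. On $f_i=\frac12\|x\|^2$ we have $H_t=I$, so any $\eta<\kappa^{-c_0\sigma}$ needs at least $\frac14\kappa^{c_0\sigma}$ steps to halve the error. Hence (1) holds whenever $\kappa\ge\max\{d,\,c_1(d/q)^{14}\}$.

*Proof of (i).* Let $k=\lceil\log_2(20/\varepsilon)\rceil$. Theorem 2(i) and Markov's inequality give the exponent $O(d)$.

For the other exponent, put $h=\sqrt{d/q}$, $z=\log(20k)$ and $\nu=2000(h^2\log\beta+h\sqrt z)$. Choose $\eta$ and $m$ from Lemma 4 with $\gamma=1/(d\Lambda)$ and $\Gamma=\beta^\nu/\lambda$. Then $m\le\beta^{2\nu+4}\le\beta^{3\nu}$. The number $u=(\nu/(18h))^2$ satisfies

$$h\big(17\lceil\log_2d\rceil+9\sqrt u\big)\le\nu,\qquad u\ge3\nu\log\beta+z.$$

By Theorem 1(ii), the probability that $\|H_t\|>\Gamma$ for some $t\le km$ is at most $kme^{-u}\le1/20$.

Outside this event, Algorithm 1 agrees with the auxiliary method that uses $\Gamma I$ in line 5 whenever $\|H_t\|>\Gamma$. By Lemma 4 and Markov's inequality, the auxiliary method fails with probability at most $1/20$. Finally, the arithmetic–geometric mean inequality gives $3\nu\log\beta\le O(h^2\log^2\beta)+z$. Hence $km\le20k^2\beta^{O(h^2\log\beta)}$. ∎

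*Proof of (ii).* Take $w_0=e_0$ and $c_0=1/20000$, and let $c_1$ be sufficiently large. By Lemma 3, it suffices to find $\mu$ and a strategy whose ideal run satisfies $\inf_t\|x_t\|^2\ge0.55$ with probability at least $0.99$.

If $\eta\ge16/\kappa$, take $\mu=\kappa/8$ and always play $I$. Then $H_t=I$ and $|1-\eta\mu|\ge1$. So assume $\eta<16/\kappa$.

The strategy works in rounds. Each round copies a small part of the largest coordinate into a chain and tries to amplify the copy. A failed round leaves the original coordinate almost intact.

**Step 1: parameters.** Let $b^2=\kappa/40$ and $B=b^2/8\ge\sqrt\kappa$, and write $\eta=B^{-a}$. Then $1<a\le10^{-4}\sigma$. Put $\ell=\lceil3a\rceil+1\le5a$, so that $\ell+2\le d/4$.

Choose $\mu\in\{1,6\}$ such that $\zeta=\eta\mu$ satisfies

$$\zeta b^{2i}\notin(1/4,\,3/2)\qquad\text{for all integers }i\ge0.$$

If $\mu=1$ fails, then $\mu=6$ works, because $b^2\ge36$. Note that $\zeta<96/\kappa\le0.01$. By (6) and the sentence following it, all singular values of $I-\zeta H^{(i)}$ are at least $1/2$, and $\|I-\zeta H^{(\ell)}\|\ge\zeta b^{2\ell}/3$.

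Let $P$ be the product of the $2\ell$ matrices $I-\zeta H^{(i)}$, applied in the order $i=1,\dots,\ell,\ell-1,\dots,0$. Then $\|P\|\ge4^{-\ell}\zeta b^{2\ell}/3$. Since $\ell+1\le2^\ell$ and $\zeta^3B^\ell\ge B\ge9$, there are $i_*,j\in U$ with

$$|P_{i_*j}|\ge\zeta B^\ell/3\ge3/\zeta^2. \tag{10}$$

**Step 2: a round.** Each round starts with $L$ orthogonal. By (P1) we may work in the coordinates $\xi=L^Tx$, in which $L=I$. Choose $s$ with $|\xi_s|=\|\xi\|_\infty$, and relabel the indices so that $s\notin U$. The strategy follows this script of $2\ell+2$ steps, with the sign chosen in Step 3.

| Phase | Matrix played | Expected $C_t\cap(U\cup\{s\})$ |
|---|---|---|
| copy | $I\pm\zeta(e_se_j^T+e_je_s^T)$ | $\{j\}$ |
| decouple | $I$ | $\{j\}$ |
| build, $i=1,\dots,\ell$ | $I+E_i$ | $\{i\}$ |
| unwind, $i=\ell,\dots,1$ | $I$ | $\{i\}$ |

The round *succeeds* if all sets are as expected. After the first deviation, the strategy plays $I$ until every index in $U\cup\{s\}$ has been drawn again, and the round ends. By (P2) and (P3), $L$ is then orthogonal.

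Let $N$ be the length of the round, let $G\in\{0,1\}$ indicate success, and let $\xi'$ be the value of $L^Tx$ at its end. We claim that

$$\|\xi'\|_\infty\ge e^{G-5\zeta N}\|\xi\|_\infty,\qquad \|x_t\|\ge e^{-5\zeta N}\|\xi\|_\infty\ \text{ throughout the round.} \tag{11}$$

**Step 3: proof of (11).** Suppose first that the first two sets are as expected. The first step gives

$$K=I\pm\zeta e_se_j^T,\qquad H=I\mp\zeta(e_se_j^T+e_je_s^T)+\zeta^2e_je_j^T,$$

and the second restores $K=I$. Coordinate $s$ loses at most a fraction $2\zeta$ in the first step. From then on it is decoupled and is multiplied by $1-\zeta$ at each step. This proves (11), except for the gain when $G=1$.

After two steps, the $U$-part of $x$ is $y\pm(1-\zeta)\zeta^2\xi_se_j$, where $y$ does not depend on the sign. On success, (5) shows that this vector is multiplied by $P$ and that $L$ returns to $I$. By (10), one of the two signs makes entry $i_*$ at least $3(1-\zeta)|\xi_s|\ge e|\xi_s|$ in absolute value. That sign is determined by $\xi$, and the strategy uses it.

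Now suppose that a deviation occurs in the first two steps. Then $K$ is the identity outside the plane of $e_s$ and $e_j$. In this plane, after the first step, $K$ is one of

$$I,\qquad I\pm\zeta e_se_j^T,\qquad I\pm\zeta e_je_s^T,\qquad A^{1/2},$$

where $A$ is the matrix played. So $\|K-I\|\le\zeta$, and each column of $K$ is within angle $\arcsin\zeta$ of its coordinate vector.

Steps with $A_t=I$ preserve this angle property. If one of the two columns is drawn, it becomes the unit normal to the other, on the same side as before. If both are drawn, the $2\times2$ block becomes its orthogonal polar factor. This is the rotation whose first column is parallel to $(K_{11},K_{21})+(K_{22},-K_{12})$, a sum of two vectors within angle $\arcsin\zeta$ of $(1,0)$.

By (P3), $\|H_t\|\le2$ throughout the round. Each step therefore multiplies the $\ell_\infty$ norm of $x$ in the plane by at least $1-3\zeta$. The final change of coordinates divides it by at most $1+\zeta$. Since $(1-3\zeta)^N/(1+\zeta)\ge e^{-5\zeta N}$, claim (11) follows.

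**Step 4: gains outweigh losses.** Let $\pi$ be the probability of success. By (7), and since $pa\le10^{-4}\log\kappa$,

$$\pi\ge\big(pe^{-3p(\ell+1)}\big)^{2\ell+2}\ge\big(p\kappa^{-0.0018}\big)^{12a}.$$

We have $p^{-13}\le\kappa^{13/14}$. So for large $c_1$, $B=\kappa/320\ge45600\,p^{-13}\kappa^{0.0216}$. Raising this to the power $a>1$ and using $\zeta\le6B^{-a}$ gives

$$\pi\ge(45600/p)^aB^{-a}\ge7600\,a\zeta/p. \tag{12}$$

By waiting for the indices of $U\cup\{s\}$ in turn, we see that $N$ is stochastically dominated by a sum of $3\ell+4\le19a$ independent geometric variables with parameter $p$. Each such variable $X$ satisfies $\mathbf Ee^{\theta X}\le(1-\theta/p)^{-1}$ for $0\le\theta<p$. By (12),

$$\mathbf Ee^{100\zeta N}\le1+3800\,a\zeta/p\le1+\pi/2.$$

Hence, conditionally on all earlier rounds,

$$\mathbf Ee^{20(5\zeta N-G)}\le1+\pi/2-\pi(1-e^{-20})\le1.$$

So $\exp\big(20\sum_{i\le r}(5\zeta N_i-G_i)\big)$ is a nonnegative supermartingale in the round number $r$. By the maximal inequality, with probability at least $1-e^{-5}>0.99$,

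$$\sum_{i\le r}(5\zeta N_i-G_i)<\tfrac14\qquad\text{for all }r.$$

On this event, (11) gives $\|x_t\|\ge e^{-1/4}$ throughout every failed round. In a successful round, $5\zeta N\le60a\zeta\le0.01$ by (12), so $\|x_t\|\ge e^{-0.26}$. Since $e^{-0.52}>0.55$, the proof is complete. ∎

## 5 Extensions

**Finite memory.** Truncating the recursions for $H_t$ and $L_t$ to the last $M$ updates does not change the first $M$ steps. For $M\le d-q-1$, the quadratics of Theorem 2 therefore give $\|H_M\|\ge(\kappa/40)^M$ with positive probability. In this range, the upper bound in Lemma 1 of [1] is sharp up to a factor $2^{O(M)}$ for the fact sketch. Our complexity bounds concern unlimited memory only.

**Scope of the lower bounds.** The functions in Theorems 1(iii) and 3(ii) depend on the stepsize and the horizon. They rule out better guarantees under Assumption 1, but do not rule out tuning the stepsize to an instance or using a line search. Replacing $f(x)$ by $R^2f(x/R)$ and $w_0$ by $Rw_0$ makes the Lipschitz constant of the Hessian arbitrarily small. It also moves the starting point far from the solution, so there is no conflict with the local results [7, 8, 9].

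**Open questions.** We do not know whether the factor $\log d$ in Theorem 1(ii) is needed. We also do not know whether Theorem 3(ii) holds for quadratics, or for Option II with $m>1$. The exponent $14$ has not been optimized.

## 6 Proof of Lemma 2

**(1)** Let $W$ have order $k$. By Hadamard's inequality,

$$\Phi_0(W)\le\log_\beta\det(I+W^{-1})=\log_\beta\frac{\det(I+W)}{\det W}\le k\log_\beta(1+\kappa)\le k.$$

**(2)** Let $J=\{j:(W^{-1})_{jj}>\beta^a\}$, and suppose $v^TWv\le1$. The Cauchy–Schwarz inequality gives $v_j^2\le(W^{-1})_{jj}$, so $\|v_{J^c}\|^2\le d\beta^a$. Since $\|W\|\le d\kappa$, the $W$-norm of $v_J$ is at most $1+d\sqrt{\kappa\beta^a}$. Hence

$$v_J^TW_Jv_J+\|v_{J^c}\|^2\le5d^2\kappa\beta^a=\beta^{a+1}.$$

This says that $\operatorname{diag}(W_J,I)\preceq\beta^{a+1}W$, or equivalently

$$W^{-1}\preceq\beta^{a+1}\operatorname{diag}\big((W_J)^{-1},I\big).$$

Monotonicity of eigenvalues and part (1) give $\Phi_{a+1}(W)\le\Phi_0(W_J)\le|J|$.

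**(3)** Let $W'$ be $W$ with index $j$ deleted. Let $y_1\ge\dots\ge y_k$ and $z_1\ge\dots\ge z_{k-1}$ be the base-$\beta$ logarithms of the eigenvalues of $W^{-1}$ and $(W')^{-1}$. Interlacing gives $y_i\ge z_i\ge y_{i+1}$, so $\Phi_a(W)\ge\Phi_a(W')$.

Cramer's rule gives $\sum_i y_i-\sum_i z_i=\log_\beta(W^{-1})_{jj}$. Using $(y-a)_+=y-a+(a-y)_+$, we obtain

$$\Phi_a(W)-\Phi_a(W')=\log_\beta(W^{-1})_{jj}-a+\Big[\sum_{i\le k}(a-y_i)_+-\sum_{i<k}(a-z_i)_+\Big].$$

The bracket is nonnegative because $y_{i+1}\le z_i$. ∎

## 7 Proof of Lemma 3

**A local modification.** Call a smooth function *feasible* if the spectrum of its Hessian lies in the open interval $(1/4,\kappa/4)$ everywhere. Let $f$ be feasible, let $z$ be a point, and let $A$ be symmetric with spectrum in this interval.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For small $\rho,\theta>0$, put

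$$\chi(x)=\psi\Big(\theta\log\frac{\|x-z\|}\rho\Big),\qquad \tilde f(x)=f(x)+\tfrac12\chi(x)\,(x-z)^T\big(A-\nabla^2f(z)\big)(x-z),$$

with $\chi(z)=1$. Then $\tilde f$ is smooth, equals $f$ outside the ball of radius $\rho$ about $z$, and has Hessian $A$ at $z$.

We have $\|\nabla\chi\|=O(\theta/\|x-z\|)$ and $\|\nabla^2\chi\|=O(\theta/\|x-z\|^2)$. So, uniformly on the ball,

$$\nabla^2\tilde f=(1-\chi)\nabla^2f(z)+\chi A+o(1)\qquad\text{as }\rho,\theta\to0.$$

Thus $\tilde f$ is feasible and arbitrarily close to $f$ in the $C^1$ norm. Adding $\chi(x)v^T(x-z)$ then shifts the gradient at $z$ by any sufficiently small vector $v$, while keeping all these properties.

**The construction.** When all $f_i=f$ and Option I is used, $g_t=\nabla f(x_{t-1})$ and $A_t=\nabla^2f(x_{t-1})$. Start from $f=\frac\mu2\|x\|^2$. Process the finitely many histories of length less than $t_{\max}$ in order of length. We attach a point and a factor to each history, and keep all the points distinct. The empty history has point $w_0$ and factor $I$.

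Consider a history with point $z$ and factor $L$, to which the strategy assigns $A$. If the Hessian is $\alpha A$ and the next set is $C$, then (2) shows that the next metric is

$$H_C=V_CLL^TV_C^T+\alpha^{-1}D_C(D_C^TAD_C)^{-1}D_C^T,\qquad D_C=L_{:C},$$

where $V_C$ does not depend on $\alpha$. Since $L$ is invertible, the coefficients of $\alpha^{-1}$ have different ranges for different $C$. So the $H_C$ are pairwise distinct for all but finitely many $\alpha$. Choose such an $\alpha$ close to $1$.

The points $z-\eta H_Cg$ are then distinct from each other and from all earlier points, provided $g$ avoids finitely many proper affine subspaces. Apply the local modification in a ball about $z$ that contains no other point defined so far. Make the Hessian at $z$ equal to $\alpha A$, and make the gradient equal to such a $g$, close to its current value. Attach the resulting points and factors to the extended histories.

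Later modifications leave $f$ unchanged near every point already processed. So Algorithm 1, run on the final $f$, follows the constructed points and factors exactly.

At each of these points the Hessian is $\alpha A$, and the gradient differs from $\mu z$ by at most the total $C^1$ change in $f$. There are finitely many histories, and each run depends continuously on these errors. Taking every $\alpha$ close enough to $1$ and every modification small enough proves the lemma. ∎
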